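# An Elementary Proof of the Limit Theorems for Empirical PH-Transform Premiums and Right Tail Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract:** For i.i.d. non-negative risks and a fixed index $\alpha\in(0,1)$, we give a short proof of the theorems of Cheng, Wang and Yang on the empirical PH-transform premium and right tail deviation. Each estimation error is a centered sample mean minus a non-negative remainder, whose expectation is bounded by means of a binomial variance. This gives strong consistency when the premium is finite, and asymptotic normality under the original integral condition or, more generally, when the premium and its asymptotic variance are finite.

**Keywords:** PH-transform premium, Right tail deviation, L-statistics, Concavity, Central limit theorem.

## 1 Introduction and main results

Let an insurance risk be described by a non-negative random variable (r.v.) $X$ with distribution function (d.f.) $F$, and put $S=1-F$. Fix $\alpha\in(0,1)$. The PH-transform premium of Wang [1] and, when $EX<\infty$, the right tail deviation are

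$$H=\int_0^\infty S^\alpha(x)\,dx,\qquad D=H-EX.$$

The latter was introduced by Wang [2] for $\alpha=1/2$.

Let $X_1,X_2,\dots$ be independent copies of $X$ and let $S_n(x)=n^{-1}\sum_{i=1}^n I_{\{X_i>x\}}$. A bar denotes the mean of the first $n$ terms of a sequence. The empirical estimators of $H$ and $D$ are

$$H_n=\int_0^\infty S_n^\alpha(x)\,dx,\qquad D_n=H_n-\bar X_n.$$

Cheng, Wang and Yang [3] proved strong consistency and asymptotic normality for both. Their proof of normality uses the Skorokhod construction, weighted convergence of the uniform empirical process, a linear bound for the empirical d.f., and a separate treatment of the range beyond the sample maximum.

The estimators are L-statistics and were studied as such by Jones and Zitikis [4]. General strong laws are given by van Zwet [5] and Delbaen [6]. Mason and Shorack [7] showed, for regularly varying scores and under some further regularity, that a finite positive variance characterizes asymptotic normality with norming $\sqrt n$. Krätschmer, Schied and Zähle [8] treat concave distortions by combining quasi-Hadamard differentiability with an empirical central limit theorem in a weighted supremum norm. Direct moment estimates are available for Lipschitz scores (see Chen and Shao [9]), but the present score $\alpha(1-t)^{\alpha-1}$ is unbounded.

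The purpose of this paper is to obtain the theorems of [3] from the strong law and the central limit theorem for real i.i.d. r.v.'s, with no empirical process theory. The first result is the following.

**Theorem 1** If $H<\infty$, and in particular if $EX^{\alpha^{-1}+\delta}<\infty$ for some $\delta>0$, then

$$H_n\to H\quad a.s.,\qquad D_n\to D\quad a.s. \tag{1.1}$$

For the limit distributions, write $F^{\leftarrow}(t)=\inf\{x:F(x)\ge t\}$ for $t\in(0,1)$, and $J(t)=1-\alpha(1-t)^{\alpha-1}$ for $t\in[0,1)$. Set

$$\sigma_H^2=\iint_{(0,1)^2}\frac{s\wedge t-st}{[(1-s)(1-t)]^{1-\alpha}}\,dF^{\leftarrow}(s)\,dF^{\leftarrow}(t),$$

$$\sigma_D^2=\iint_{(0,1)^2}(s\wedge t-st)J(s)J(t)\,dF^{\leftarrow}(s)\,dF^{\leftarrow}(t).$$

As usual, $N(0,0)$ is the unit mass at $0$. The next statement is the main theorem of [3].

**Theorem 2** If for some $\delta\in(1/2,1)$

$$\int_{(0,1)}(1-t)^{\alpha-\delta}\,dF^{\leftarrow}(t)<\infty, \tag{1.2}$$

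then $H$, $\sigma_H^2$ and $\sigma_D^2$ are finite, and as $n\to\infty$,

$$\sqrt n\,(H_n-H)\xrightarrow{d}N(0,\alpha^2\sigma_H^2),\qquad \sqrt n\,(D_n-D)\xrightarrow{d}N(0,\sigma_D^2). \tag{1.3}$$

The choice $\delta=2\alpha-1$ gives the corollary stated in [3].

**Corollary of Theorem 2** If $\alpha\in(3/4,1)$ and $\int_{(0,1)}(1-t)^{1-\alpha}dF^{\leftarrow}(t)<\infty$, then (1.3) holds.

A few more lines remove condition (1.2) and give a criterion of the type found in [7].

**Theorem 3** If $H<\infty$ and $\sigma_H^2<\infty$, then $\sigma_D^2$ is finite and (1.3) holds.

We claim novelty only for the proof, which rests on one observation. By concavity, the remainder in the linearization of $H_n$ has a fixed sign. Its $L^1$ norm therefore equals the absolute bias of $H_n$, which can be estimated at each $x$ separately.

This idea has precedents. The linearization is the usual one for L-statistics (Boos [10]). The closest work we know is that of Gribkova, Wang and Zitikis [11, Section 3]. They write the error of an integrated quantile as a linear term minus a non-negative remainder, and they identify the mean of that remainder with the absolute bias. For asymptotic normality they then bound the remainder pathwise, by the quantile error times the Kolmogorov distance. One-sided comparisons of the same kind are familiar for the plug-in estimator of entropy: see Antos and Kontoyiannis [12] for consistency, and Paninski [13] for a second-moment bound on the bias. No result of these papers is used below.

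Section 2 sets up the linearization and proves Theorem 1. Section 3 contains two lemmas, one on the remainder and one on the variances. Theorems 2 and 3 are proved in Section 4.

## 2 Proof of Theorem 1

Let $b=\sup\{x:S(x)>0\}\in[0,\infty]$, so that $S>0$ on $[0,b)$ and $S=0$ on $[b,\infty)$. After discarding a null event, $X$ and all the $X_i$ are at most $b$. The integrals defining $H$ and $H_n$ may thus be taken over $[0,b)$. Put

$$Y=\int_0^b I_{\{X>x\}}S^{\alpha-1}(x)\,dx,$$

and define $Y_i$ from $X_i$ in the same way. The $Y_i$ are i.i.d., and by Tonelli's theorem and linearity,

$$EY=H,\qquad \bar Y_n=\int_0^b S_n(x)S^{\alpha-1}(x)\,dx.$$

Suppose $H<\infty$. The concave function $u^\alpha$ lies below its tangent at $1$, that is, $u^\alpha\le 1+\alpha(u-1)$ for $u\ge0$. Take $u=S_n(x)/S(x)$, multiply by $S^\alpha(x)$ and integrate over $[0,b)$. This gives $H_n\le H+\alpha(\bar Y_n-H)$. In other words, the r.v. $R_n$ defined by

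$$H_n-H=\alpha(\bar Y_n-EY)-R_n \tag{2.1}$$

is non-negative.

By (2.1) and the strong law for $\bar Y_n$, we have $\limsup H_n\le H$ a.s. On the other hand, the strong law gives $S_n(x)\to S(x)$ a.s. for each $x$. By Fubini's theorem, almost surely this convergence holds for almost every $x$. Fatou's lemma then yields $\liminf H_n\ge H$ a.s. Hence $H_n\to H$ a.s. Since $EX\le H<\infty$, we also have $\bar X_n\to EX$ a.s., and (1.1) follows.

Finally, if $m=EX^{\alpha^{-1}+\delta}<\infty$, Markov's inequality gives $S^\alpha(x)\le \min\{1,m^\alpha x^{-1-\alpha\delta}\}$ for $x>0$, so $H<\infty$. ∎

## 3 Two lemmas on the linearization

The first lemma is the only estimate of the remainder that we need.

**Lemma 1** If $H<\infty$, then for every $n\ge1$,

$$E|R_n|\le\int_0^b S^\alpha(x)\min\Big\{1,\frac1{nS(x)}\Big\}\,dx. \tag{3.1}$$

**Proof** Since $R_n\ge0$, taking expectations in (2.1) gives

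$$E|R_n|=H-EH_n=\int_0^b S^\alpha(x)\,[1-EU_x^\alpha]\,dx,\qquad U_x:=\frac{S_n(x)}{S(x)}.$$

As $nS_n(x)$ is binomial, $EU_x=1$ and $\operatorname{Var}U_x=F(x)/(nS(x))$.

The convex function $u^{\alpha-1}$ lies above its tangent at $1$. Multiplying this tangent inequality by $u$, we get

$$u^\alpha\ge u-(1-\alpha)\,u(u-1),$$

which also holds at $u=0$. Therefore

$$1-EU_x^\alpha\le(1-\alpha)\operatorname{Var}U_x\le\frac1{nS(x)}.$$

Trivially $1-EU_x^\alpha\le1$ as well, and (3.1) follows. ∎

It remains to identify the variances, for which we recall the standard change of variables. For $0<s<t<1$,

$$\{x:s\le F(x)<t\}=[F^{\leftarrow}(s),F^{\leftarrow}(t)).$$

The length of this interval is the $dF^{\leftarrow}$-measure of $[s,t)$. Thus $F$ carries Lebesgue measure on $\{0<F<1\}$ to the measure $dF^{\leftarrow}$ on $(0,1)$, and

$$\int_{\{0<F<1\}}f(F(x))\,dx=\int_{(0,1)}f(t)\,dF^{\leftarrow}(t) \tag{3.2}$$

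for every Borel function $f$ that is non-negative or integrable. The same applies to double integrals. No continuity of $F$ is required.

**Lemma 2** We have $EY^2=H^2+\sigma_H^2$ in $[0,\infty]$. If this quantity is finite, then the integral defining $\sigma_D^2$ converges absolutely, and

$$\operatorname{Var}Y=\sigma_H^2,\qquad \operatorname{Var}(X-\alpha Y)=\sigma_D^2.$$

**Proof** By Tonelli's theorem,

$$EY^2=\int_0^b\!\!\int_0^b S(x\vee y)\,S^{\alpha-1}(x)S^{\alpha-1}(y)\,dx\,dy. \tag{3.3}$$

Now $S(x\vee y)=S(x)S(y)+c(x,y)$, where

$$c(x,y)=\operatorname{Cov}(I_{\{X>x\}},I_{\{X>y\}})=F(x)\wedge F(y)-F(x)F(y).$$

The function $c$ is non-negative and vanishes when $F(x)F(y)=0$. So the term $S(x)S(y)$ contributes $H^2$ to (3.3), and by (3.2) the term $c(x,y)$ contributes $\sigma_H^2$. This proves the assertions about $Y$.

Next,

$$X-\alpha Y=\int_0^b I_{\{X>x\}}J(F(x))\,dx,\qquad |J(F(x))|\le S^{\alpha-1}(x).$$

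The inequality holds because both $1$ and $\alpha S^{\alpha-1}(x)$ lie in $[0,S^{\alpha-1}(x)]$. When (3.3) is finite, Fubini's theorem therefore applies and gives

$$\operatorname{Var}(X-\alpha Y)=\int_0^b\!\!\int_0^b c(x,y)J(F(x))J(F(y))\,dx\,dy,$$

with absolute convergence. By (3.2) this equals $\sigma_D^2$. ∎

## 4 The proofs of Theorems 2 and 3

**Proof of Theorem 2** The set $\{x\ge0:F(x)=0\}$ is bounded, and $S=1$ on it. Hence (1.2) and (3.2) give

$$K:=\int_0^b S^{\alpha-\delta}(x)\,dx<\infty.$$

Since $S\le1$, we have $H\le K$. Using $S(x\vee y)\le\sqrt{S(x)S(y)}$ in (3.3), we also get

$$EY^2\le\Big(\int_0^bS^{\alpha-1/2}(x)\,dx\Big)^2\le K^2.$$

By Lemma 2, both $\sigma_H^2$ and $\sigma_D^2$ are finite.

Since $\min\{1,z\}\le z^\delta$ for $z\ge0$, Lemma 1 gives $E|R_n|\le Kn^{-\delta}$. As $\delta>1/2$,

$$\sqrt n\,E|R_n|\to0. \tag{4.1}$$

Put $Z=\alpha Y-X$ and $Z_i=\alpha Y_i-X_i$. By (2.1),

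$$
\begin{aligned}
\sqrt n\,(H_n-H)&=\alpha\sqrt n\,(\bar Y_n-EY)-\sqrt n\,R_n,\\
\sqrt n\,(D_n-D)&=\sqrt n\,(\bar Z_n-EZ)-\sqrt n\,R_n.
\end{aligned} \tag{4.2}
$$

By Lemma 2, $\operatorname{Var}Y=\sigma_H^2$ and $\operatorname{Var}Z=\sigma_D^2$. The classical central limit theorem, (4.1) and Slutsky's theorem now give (1.3). ∎

**Proof of Theorem 3** By Lemma 2, $EY^2$ and $\sigma_D^2$ are finite. In view of (4.2), only (4.1) has to be checked.

Let $G(x)=\int_0^xS^{\alpha-1}(y)\,dy$, which is finite and increasing on $[0,b)$. By symmetry, (3.3) reads

$$2\int_0^bS^\alpha(x)G(x)\,dx=EY^2<\infty.$$

Fix $\varepsilon>0$ and split the integral in (3.1) into two parts.

- On the interval $\{G\le\varepsilon\sqrt n\}$ the integrand is at most $S^{\alpha-1}/n$. This part contributes at most $\varepsilon/\sqrt n$.
- On $\{G>\varepsilon\sqrt n\}$ the integrand is at most $S^\alpha\le S^\alpha G/(\varepsilon\sqrt n)$.

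Consequently,

$$\sqrt n\,E|R_n|\le\varepsilon+\frac1\varepsilon\int_{\{G>\varepsilon\sqrt n\}}S^\alpha(x)G(x)\,dx.$$

The last integral tends to $0$ by dominated convergence. Since $\varepsilon$ is arbitrary, (4.1) holds. ∎
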